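# Optimal Friend Discovery in Federated Learning with Client Dropout: A Phase Transition at One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

Friend model substitution handles client dropout in federated learning (FL) by replacing a missing update with that of a similar client. The similarities are learned under the assumption that every two clients are jointly active in a $\beta$ fraction of the rounds. The existing guarantee depends on a gap between friends and non-friends. We determine the minimax cost of friend discovery without a gap, and find a phase transition at $\beta=1/3$. Above this value, the excess substitution error after $t$ rounds with $K$ clients has order $(\log K)/t$. At or below it, no substitution rule beats order $t^{-1/2}$. In this slow regime we obtain the rate in all parameters up to absolute constants, and its leading term does not grow with $K$, even logarithmically. Against the stronger benchmark of the best joint assignment of substitutes to $m$ dropout clients, the transition moves to exactly $\beta=(2m-1)/(2m+1)$.

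## 1 Introduction

An FL server often has no control over which clients take part in a round. Wang and Xu [1] showed that the effect of such dropout on convergence is controlled by the *substitution error*, the difference between the missing updates and whatever the server uses in their place. Suppose that at most an $\alpha$ fraction of the clients drop out, and that each has an active *friend* at mean squared distance at most $\sigma_F^2$. A server that knows the friends then incurs squared error at most $\alpha^2\sigma_F^2$.

Their algorithm FL-FDMS learns the friends from pairwise similarity scores. If every pair shares a $\beta$ fraction of the rounds, its error in round $t$ exceeds this benchmark by $O(\alpha^2Ke^{-\beta\delta^2t/2})$, where $\delta$ is the score gap between friends and non-friends. The bound is informative for well separated clusters, but in a general non-i.i.d. population $\delta$ can be arbitrarily small. What does discovery cost then? Must the cost grow with the number of clients? Is it enough that clients meet in pairs? We answer these questions with matching upper and lower bounds.

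**Main Contributions.** (1) For $\beta\le1/3$ and at most $m=\alpha K$ dropouts per round, we prove that the minimax excess error is, up to absolute constants,
$$\alpha^2\left(\sigma_F\sqrt{\frac{\ell}{\beta t}}+\frac{\log K}{\beta t}\right),\qquad \ell:=\log\big(3\min\{m+1,1/\beta\}\big).$$
The lower bound covers all substitution rules, including nonlinear ones and those that use stale updates. (2) We attain this rate with an algorithm that knows none of $\beta,m,\sigma_F$. It avoids a factor $\sqrt{\log K}$ that FL-FDMS must pay. (3) For every fixed $\beta\in(1/3,1)$, the rate improves to $\alpha^2(\log K)/t$. (4) We replace $\alpha^2\sigma_F^2$ by the error of the best joint assignment of substitutes, and locate the transition for every $m$.

## 2 Related Work

Lower bounds for FL with unavailable clients are known in terms of the lengths of absences [2], an adversarial dropout fraction [3], and arbitrary computation speeds [4]. Recent work gives minimax bounds for reusing old samples under client drift [5], and [6] learns which clients are useful to a target client. These works do not determine the cost of learning substitutes from common rounds.

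Statistically, our problem is model selection aggregation with missing data: the dropout client is the label and the active clients are the experts. With $n$ complete samples, the optimal excess risk is $(\log K)/n$ [7, 8], and selecting a single expert is suboptimal [9].

The closest work is by Saad and Blanchard [10], whose learner chooses which experts to query on i.i.d. data. They prove that one expert per labeled round forces a $t^{-1/2}$ rate, whereas two allow $1/t$. The principle that a fast rate requires seeing a label together with two experts is theirs, and Theorem 3 adapts their pairwise comparisons. Their slow upper bound has a factor $\sqrt{\log K}$ at a given number of samples per expert. Their lower bound concerns convex combinations of two experts that are never seen together. In our problem the schedule is imposed, rounds may be dependent, and every pair is seen together. We remove the $\sqrt{\log K}$, identify the factor $\sqrt\ell$ that must replace it, and find the exact thresholds in $\beta$.

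Our main algorithm combines the specialists update of [11], a criterion of the $Q$-aggregation type [8], and the idea of competing with a quantile [12]. The $(\log K)/t$ lower bound uses the rare-point argument of [13].

## 3 Federated Learning with Client Dropout

In round $t\ge1$, client $k\in\{1,\dots,K\}$ has a local model update $\Delta_t^k$ in a Euclidean space. Only the active clients $\mathcal S_t$ upload their updates. The remaining clients form the dropout set $\mathcal D_t$, with $|\mathcal D_t|\le m=\alpha K<K$. The schedule $(\mathcal S_t)$ is arbitrary but fixed in advance.

A *substitution rule* computes $\tilde\Delta^k_t$ for each $k\in\mathcal D_t$ from everything observed up to and including round $t$, possibly using randomness. The global model moves by a step size $\gamma$ times the average of the uploaded and substituted updates. The substitution error is
$$e_t=\frac1K\sum_{k\in\mathcal D_t}(\tilde\Delta_t^k-\Delta_t^k).$$
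The convergence bound of [1, Theorem 1] is the full participation bound plus $\Psi=\frac\kappa T\sum_{t\le T}\mathbb E\|e_t\|^2$, where $\kappa$ depends on the training parameters. Revealed friendship gives $\Psi\le\Psi^*:=\kappa\alpha^2\sigma_F^2$.

Let $X_t^{i,j}=\|\Delta_t^i-\Delta_t^j\|^2$. Let $\mathcal F_t$ contain all updates and all server randomness through round $t$.

**Assumption 1 (Stable Similarity).** For all $i,j,t$, we have $X_t^{i,j}\le1$ and $\mathbb E[X_t^{i,j}\mid\mathcal F_{t-1}]=d_{i,j}$, where the $d_{i,j}$ are unknown constants.

**Assumption 2 (Friend Presence).** Each $k\in\mathcal D_t$ has some $j\in\mathcal S_t$ with $d_{k,j}\le\sigma_F^2$.

**Assumption 3 (Common Rounds).** The number $N_t^{i,j}$ of rounds up to $t$ in which $i$ and $j$ are both active is at least $\beta t$, for all $i,j,t$.

Assumptions 2 and 3 correspond to Assumptions 5 and 6 of [1]. Assumption 1 is their hypothesis of a bounded score with constant mean, stated for the squared distance. For updates of norm $1/2$, their cosine score is exactly $1-X_t^{i,j}$.

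**Remark on the Model.** Scores fluctuate because of the mini-batches and because the global model changes. The second source is shared by all clients, so we allow dependence across clients and define friendship by the mean over both sources. In [1], friendship is required uniformly over models. Appendix B realizes our hard instances with smooth losses. For $m=1$, it also shows that the slow rate persists under uniform friendship and independent gradient noise.

For a probability vector $a$ on the clients, write $\Delta_t^a=\sum_ja_j\Delta_t^j$. Whenever $\sum_iv_i=0$,
$$\Big\|\sum_iv_i\Delta_t^i\Big\|^2=-\frac12\sum_{i,j}v_iv_jX_t^{i,j}.\tag{1}$$
Hence $X_t^{a,b}:=\|\Delta_t^a-\Delta_t^b\|^2\le1$ also has a constant conditional mean $d_{a,b}$, which is convex in each argument. If $a=\sum_b\rho_b\,b$ is a mixture of probability vectors, the bias-variance identity gives
$$d_{g,a}=\sum_b\rho_bd_{g,b}-V(\rho),\qquad V(\rho):=\frac12\sum_{b,c}\rho_b\rho_cd_{b,c}.\tag{2}$$

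## 4 Minimax Analysis

We measure the cost of discovery after $t$ rounds by
$$\mathcal E_t=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \big(\mathbb E\|e_{t+1}\|^2-\alpha^2\sigma_F^2\big).$$
The supremum is over schedules and update processes satisfying Assumptions 1–3. The symbols $\lesssim$ and $\asymp$ hide only absolute constants.

**Theorem 1.** *Let $1\le m\le K-\sqrt K$, $0\le\sigma_F\le1/4$, $\beta t\ge\log K$ and $\beta\le t/(t+1)$.*

*(a) If $\beta\le1/3$, then*
$$\mathcal E_t\asymp\alpha^2\left(\sigma_F\sqrt{\frac\ell{\beta t}}+\frac{\log K}{\beta t}\right).$$

*(b) If $\beta>1/3$, then*
$$\frac{\alpha^2\log K}{t}\lesssim\mathcal E_t\lesssim\frac{\alpha^2\log K}{(3\beta-1)t}.$$

All proofs are in Appendix A. The threshold comes from triples. If three clients take turns dropping out, each pair shares one third of the rounds and the three never meet. Two nearly identical candidates must then be compared with the dropout client on different rounds, so their common fluctuations do not cancel. Above one third, every triple is forced to meet in a constant fraction of the rounds.

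The slow rate also governs the time-averaged term $\Psi$ in large populations.

**Corollary 1.** *Fix $\alpha\in(0,1/4]$, $\beta\in(0,1/3]$ and $\sigma_F\in(0,1/4]$. There are $C_0,c_0>0$, depending on these parameters, such that for $C_0\log^3K\le T\le c_0K^2$,*
$$\inf_{\text{rules}}\ \sup_{\text{instances}}\ (\Psi-\Psi^*)\asymp\kappa\alpha^2\sigma_F\sqrt{\frac{\log(1/\beta)}{\beta T}}.$$

Call a rule a *selector* if it uses past rounds to pick one active client for each dropout client, and treats clients with identical histories alike. FL-FDMS with fixed tie-breaking is a selector, whichever score it uses. The classical obstruction for selectors [9] carries over.

**Proposition 1.** *Under the conditions of Theorem 1, every selector has worst-case excess error $\gtrsim\alpha^2\sigma_F\sqrt{(\log K)/t}$.*

Thus FL-FDMS has a suboptimal dependence on $t$ above the threshold, and a suboptimal dependence on $K$ at or below it. These statements are uniform over instances. On a fixed instance with a positive gap, the exponential bound of [1] is eventually smaller than ours.

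## 5 Optimal Friend Model Substitution

Comparing $K$ noisy averages costs $\sqrt{\log K}$. To avoid this, we first turn the candidates into a list of mixtures in which an $e^{-\ell}$ fraction is, on average, nearly as good as the best friend. This step compares candidates only within the same round, so it costs $(\log K)/(\beta t)$. Noisy comparisons across rounds are then needed only to reach a good quantile of the list.

### 5.1 Algorithm (FL-RQS)

We call the algorithm FL with Replay and Quantile Substitution. Fix round $t+1$ and $k\in\mathcal D_{t+1}$. Put $n=\lfloor\frac12\min_{i,j}N_t^{i,j}\rfloor$. If $n=0$, copy any active update. Otherwise, perform four steps.

1. **Split.** For $j\in\mathcal S_{t+1}$, let $A_j$ be the first $n$ common rounds of $k$ and $j$, and let $B_j$ be the next $n$. Let $U=\bigcup_jA_j$.

2. **Replay.** Give each $j\in\mathcal S_{t+1}$ weight 1 and visit the rounds $s\in U$ in increasing order. Let $u_s$ be the probability vector proportional to the current weights on $\{j:s\in A_j\}$. Multiply the weight of each such $j$ by $e^{-X_s^{k,j}/24}/Z_s$, where $Z_s=\sum_iu_{s,i}e^{-X_s^{k,i}/24}$.

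3. **Score.** Let $\hat d_{k,j}$ be the average of $X^{k,j}$ over $B_j$. For $i,j\in\mathcal S_{t+1}$, let $\hat d_{i,j}$ be the average of $X^{i,j}$ over their first $n$ common rounds. Set
$$\hat Q_s=\sum_ju_{s,j}\hat d_{k,j}-\frac16\sum_{i,j}u_{s,i}u_{s,j}\hat d_{i,j}.$$

4. **Substitute.** Let $I\subseteq U$ consist of the $n$ rounds with the smallest scores. Use $\tilde\Delta_{t+1}^k=\Delta_{t+1}^a$, where $a=\frac1n\sum_{s\in I}u_s$.

The algorithm runs in polynomial time. It stores past pairwise distances but no past updates.

### 5.2 Error Analysis

**Theorem 2.** *Under Assumptions 1–3, for every $t\ge1$, FL-RQS satisfies*
$$\mathbb E\|e_{t+1}\|^2\le\alpha^2\left(\sigma_F^2+7\sigma_F\sqrt{\frac\ell{\beta t}}+\frac{168\log K}{\beta t}\right).$$

The split is made separately for each candidate. As a result, the rounds $B_j$ used to score $u_s$ all come after $s$, and the proof needs no independence between rounds.

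### 5.3 Exploiting Larger Overlaps

Let $g$ be uniform on a nonempty set $\mathcal G\subseteq\mathcal D_{t+1}$. Let $\mathcal C$ be a fixed finite set of probability vectors on $\mathcal S_{t+1}$, each supported on at most $q$ clients, where $2q+1\le K$. Let $n$ be the smallest number of rounds up to $t$ shared by any $2q+1$ clients.

For $k\in\mathcal G$ and $b,c\in\mathcal C$, average $X^{k,b}-X^{k,c}$ over the first $n$ rounds in which $k$ and both supports are active. Averaging also over $k\in\mathcal G$ gives an antisymmetric matrix $\hat\Gamma$. Let $\hat d_{b,c}$ average $X^{b,c}$ over the first $n$ rounds in which both supports are active, and put $H=\hat\Gamma+\hat d/4$.

Every finite symmetric game has a symmetric equilibrium [14]. So there is a probability vector $\rho$ on $\mathcal C$ with
$$\sum_b\rho_bH_{b,c}\le\rho^\top H\rho\quad\text{for all }c\in\mathcal C.\tag{3}$$
We take the lexicographically first such $\rho$ and substitute $\Delta^a_{t+1}$, with $a=\sum_b\rho_b\,b$, for every client in $\mathcal G$. We make no efficiency claim for this rule.

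**Theorem 3.** *Under Assumptions 1 and 3, if $\beta>\frac{2q-1}{2q+1}$, then*
$$\mathbb E\|\Delta^a_{t+1}-\Delta^g_{t+1}\|^2\le\min_{c\in\mathcal C}d_{g,c}+\frac{132\log|\mathcal C|}{\big((2q+1)\beta-(2q-1)\big)t}.$$

### 5.4 Improving the Benchmark

The value $\alpha^2\sigma_F^2$ ignores cancellation between the errors of different clients. A server that knew all the $d_{i,j}$ could attain
$$\mathrm{OPT}=\min_{\phi:\mathcal D_{t+1}\to\mathcal S_{t+1}}\mathbb E\Big\|\frac1K\sum_{k\in\mathcal D_{t+1}}(\Delta_{t+1}^{\phi(k)}-\Delta_{t+1}^k)\Big\|^2\le\alpha^2\sigma_F^2.$$
Define $\mathcal E_t^{\mathrm{opt}}$ like $\mathcal E_t$, with $\mathrm{OPT}$ as the benchmark.

**Theorem 4.** *Fix $m\ge1$, $K\ge3m$, $\sigma_F\in(0,1/4]$ and $\beta\in(0,1)$. As $t\to\infty$,*
$$\mathcal E_t^{\mathrm{opt}}=\begin{cases}\Theta(t^{-1/2}),&\beta\le\frac{2m-1}{2m+1},\\[2pt]\Theta(t^{-1}),&\beta>\frac{2m-1}{2m+1}.\end{cases}$$

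Pairwise overlap therefore always suffices to approach the better benchmark. A fast rate is guaranteed exactly when $\beta$ forces every $2m+1$ clients to share a constant fraction of the rounds.

## 6 Conclusion

The gap-free cost of friend discovery changes order when pairs of clients share more than one third of the rounds. At or below that level, its leading term is governed by the overlap and the number of dropouts, and the population size enters only a lower-order term. Our lower bounds concern the substitution error, and do not bound the oracle complexity of methods that may suspend training and wait for clients. The exact behavior as $\beta\downarrow1/3$, and the rate when dropout reacts to past updates, remain open.

## Appendix A: Proofs

### A.1 Two Standard Lemmas

**Lemma 1.** *(a) If $\mathbb Ee^{Y_i}\le1$ for $i=1,\dots,N$, and $I$ is any random subset of fixed size $n$, then $\mathbb E\frac1n\sum_{i\in I}Y_i\le\log(N/n)$.*

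*(b) Let $(W_r)$ be adapted, with conditional mean $z$, conditional variance at most $v$, and $|\mu(W_r-z)|\le1$. Its average $\hat z$ over $n$ fixed rounds after round $s$ satisfies*
$$\mathbb E\big[e^{n\mu(\hat z-z)-n\mu^2v}\mid\mathcal F_s\big]\le1.$$

*Proof.* For (a), we have $\frac1n\sum_{i\in I}Y_i\le\log(\frac1n\sum_{i\le N}e^{Y_i})$. Take expectations and apply Jensen's inequality. For (b), apply $e^x\le1+x+x^2$, valid for $|x|\le1$, conditionally in each round. ∎

The conditional variance of $X^{b,c}$ is at most $d_{b,c}$. Given $N$ fixed probability vectors and symmetric $n$-round averages $\hat d_{b,c}$, apply (b) with $\mu=\pm1/2$. Then apply (a) with $|I|=1$ to the resulting exponents and the constant 0, at most $N^2$ variables in all. This gives a random $\varepsilon\ge0$ with
$$|\hat d_{b,c}-d_{b,c}|\le\tfrac12d_{b,c}+\varepsilon\quad\text{for all }b,c,\qquad\mathbb E\varepsilon\le\frac{4\log N}n.\tag{4}$$
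Since all distances are at most 1, the triangle inequality also gives
$$(X_s^{k,b}-X_s^{k,c})^2\le4X_s^{b,c}.\tag{5}$$

**Lemma 2.** *Let $J$ be uniform on $\{1,\dots,M\}$, $M\ge2$, and let the observed history have law $\mathbb P_J$. Suppose that some law $\mathbb P_0$ satisfies $1+\chi^2(\mathbb P_j\|\mathbb P_0)\le M^{1/3}$ for all $j$. Then every guess of $J$ fails with probability at least $1/5$.*

*Suppose further that $z_1,\dots,z_M$ are functions of a new observation independent of $J$ and the history, with $\mathbb E(z_i-z_j)^2=\delta$ for $i\ne j$. Then every predictor $h$ based on the history and this observation has $\mathbb E(h-z_J)^2\ge\delta/10$.*

*Proof.* Let $L_j=d\mathbb P_j/d\mathbb P_0$ and let $\pi$ be the posterior of $J$. The optimal success probability is
$$\mathbb E\max_j\pi_j=\frac1M\mathbb E_0\max_jL_j\le\frac1M\Big(\sum_j\mathbb E_0L_j^2\Big)^{1/2}\le M^{-1/3}<\frac45.$$
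The optimal prediction error is the expected posterior variance of $z_J$. It equals $\frac\delta2\mathbb E(1-\sum_j\pi_j^2)\ge\frac\delta2\mathbb E(1-\max_j\pi_j)$. ∎

### A.2 Proof of Theorem 2

If $n=0$, then $\beta t\le1$ and the bound is trivial. Otherwise $n\ge\beta t/3$. The sets $A_j,B_j,U$ are deterministic, and $u_s$ is $\mathcal F_{s-1}$-measurable. Let $j^*\in\mathcal S_{t+1}$ be a friend of $k$, and write
$$\Lambda_s=\sum_ju_{s,j}d_{k,j},\qquad\hat\Lambda_s=\sum_ju_{s,j}\hat d_{k,j},\qquad V_s=V(u_s),\qquad\ell_0=\log\frac{|U|}n.$$

**Size of the list.** Clearly $|U|\le nK$ and $|U|\le t\le3n/\beta$. Consider the first $2n$ rounds in which $k$ is active. They contain at most $2nm$ absences, so at most $2m$ clients miss more than $n$ of them. For every other $j$, the set $A_j$ lies within these $2n$ rounds. Hence $|U|\le2n+2mn$, and so $\ell_0\le\min\{\ell,\log K\}$.

**Replay.** Put $\lambda=1/24$. Each update preserves the total weight, so the final weight of $j^*$ is at most $K$. That is,
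$$\sum_{s\in A_{j^*}}\big(-\lambda X_s^{k,j^*}-\log Z_s\big)\le\log K.$$
By (5), the variance of $X_s^{k,j}$ under $j\sim u_s$ is at most $2\sum_{i,j}u_{s,i}u_{s,j}X_s^{i,j}$. Using $e^x\le1+x+x^2$ after centering,
$$\log Z_s\le-\lambda\sum_ju_{s,j}X_s^{k,j}+2\lambda^2\sum_{i,j}u_{s,i}u_{s,j}X_s^{i,j}.$$
Combining the two displays and taking expectations gives
$$\mathbb E\frac1n\sum_{s\in A_{j^*}}\Big(\Lambda_s-\frac{V_s}6\Big)\le\sigma_F^2+\frac{24\log K}n.\tag{6}$$

**Scoring.** By (4), simultaneously for all $s\in U$,
$$\hat\Lambda_s-\frac{V_s}2-\frac\varepsilon6\le\hat Q_s\le\hat\Lambda_s-\frac{V_s}6+\frac\varepsilon6.$$
If $u_{s,j}>0$, then $s\in A_j$ and all of $B_j$ comes after $s$. Therefore $\mathbb E\hat\Lambda_s=\mathbb E\Lambda_s$. The total score of $I$ is at most that of $A_{j^*}$, so (6) yields
$$\mathbb E\frac1n\sum_{s\in I}\Big(\hat\Lambda_s-\frac{V_s}2\Big)\le\sigma_F^2+\frac{26\log K}n.\tag{7}$$

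**Selection bias.** Fix $\mu\in(0,1/2]$ and set $Y_s=n\mu\big((1-\mu)\Lambda_s-\hat\Lambda_s\big)$. Convexity and Lemma 1(b) give
$$\mathbb Ee^{Y_s}\le\mathbb E\sum_ju_{s,j}\,\mathbb E\big[e^{n\mu(d_{k,j}-\hat d_{k,j})-n\mu^2d_{k,j}}\mid\mathcal F_s\big]\le1.$$
Lemma 1(a) and (7) now imply
$$\mathbb E\frac1n\sum_{s\in I}\Big((1-\mu)\Lambda_s-\frac{V_s}2\Big)\le\sigma_F^2+\frac{26\log K}n+\frac{\ell_0}{n\mu}.$$
By (2), each summand is at least $(1-\mu)(\Lambda_s-V_s)=(1-\mu)d_{k,u_s}$. Using convexity of $d_{k,\cdot}$ and $(1-\mu)^{-1}\le1+2\mu\le2$, we obtain
$$\mathbb E\,d_{k,a}\le\sigma_F^2+\frac{52\log K}n+2\mu\sigma_F^2+\frac{2\ell_0}{n\mu}.$$
The infimum of the last two terms over $\mu\in(0,1/2]$ is at most $4\sigma_F\sqrt{\ell_0/n}+4\ell_0/n$. Since $a$ is $\mathcal F_t$-measurable,
$$\mathbb E\|\tilde\Delta^k_{t+1}-\Delta^k_{t+1}\|^2=\mathbb E\,d_{k,a}\le\sigma_F^2+4\sigma_F\sqrt{\frac\ell n}+\frac{56\log K}n.$$
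The theorem follows from $n\ge\beta t/3$ and $\|e_{t+1}\|^2\le\frac m{K^2}\sum_{k\in\mathcal D_{t+1}}\|\tilde\Delta^k_{t+1}-\Delta^k_{t+1}\|^2$. ∎

### A.3 Proof of Theorem 3

Put $r=2q+1$, and take $r$ clients that share exactly $n$ rounds. In any other round, at most $\binom{r-1}2$ of their pairs are active. Hence
$$\binom r2\beta t\le\binom{r-1}2t+(r-1)n,\qquad\text{so}\qquad n\ge\frac{(r\beta-r+2)t}2>0.$$

The quantity $X^{k,b}-X^{k,c}$ is affine in $\Delta^k$. Its conditional mean, averaged over $k\in\mathcal G$, is therefore $\Gamma_{b,c}:=d_{g,b}-d_{g,c}$. By (5), its conditional variance is at most $4d_{b,c}$. Apply Lemma 1(b) with $\mu=\pm1/32$ for each $k$, average over $k$ using convexity of the exponential, and argue as for (4). This gives $\varepsilon'\ge0$ with
$$|\hat\Gamma_{b,c}-\Gamma_{b,c}|\le\tfrac18d_{b,c}+\varepsilon'\quad\text{for all }b,c,\qquad\mathbb E\varepsilon'\le\frac{64\log|\mathcal C|}n.$$
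Together with (4), it follows that $H_{b,c}\ge\Gamma_{b,c}-\varepsilon'-\varepsilon/4$. By antisymmetry and (4),
$$\rho^\top H\rho=\tfrac14\rho^\top\hat d\rho\le V(\rho)+\varepsilon/4.$$
Now (2) and (3) show that, for every $c\in\mathcal C$,
$$d_{g,a}-d_{g,c}=\sum_b\rho_b\Gamma_{b,c}-V(\rho)\le\varepsilon'+\varepsilon/2.$$
The right side has expectation at most $66\log|\mathcal C|/n$. ∎

### A.4 Proof of Theorem 1

The upper bound in (a) is Theorem 2. For (b), apply Theorem 3 with $q=1$ to each dropout client, taking $\mathcal C$ to be the active clients.

In all lower bounds, the updates are scalar and i.i.d. over rounds given a hidden uniform index $J$. The $m$ clients of a group $\mathcal G$ share one update $y$, and unspecified clients always send 0. When exactly $\mathcal G$ drops out, the error is $\alpha(h-y)$, where $h$ is the average substitute. A bound on the average over $J$ holds for some value of $J$.

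**The term $(\log K)/(\beta t)$.** Let $n=\lceil\beta(t+1)\rceil\le t$. The group $\mathcal G$ drops out in rounds $n+1,\dots,t+1$, and there is no other dropout. Assumption 3 holds.

Let $v=\lfloor\log_2(K-m)\rfloor$, which is at most $2n$, and index $2^v$ other clients by $b\in\{\pm1\}^v$. Each round draws a symbol that equals each $i\le v$ with probability $1/(2n)$ and is null otherwise. Client $b$ sends $x_b=b_i/4$ on symbol $i$, and 0 on the null symbol. Let $y=x_J+\sigma_F\zeta$, where $J\in\{\pm1\}^v$ and $\zeta$ is an independent uniform sign. Client $J$ is then a friend of every member of $\mathcal G$.

Reveal all symbols and all past signs to the server. With probability at least $v/(4n)$, round $t+1$ has a non-null symbol that did not occur in the first $n$ rounds. On this event, $x_J$ is conditionally uniform on $\pm1/4$. The excess error is therefore at least $\alpha^2v/(64n)$. This suffices, because $v\ge\frac14\log_2K$ and $n\le3\beta t$.

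**The slow term.** Let $\beta\le1/3$, and put
$$P=\lfloor1/\beta\rfloor,\qquad M=\min\{m+1,\,K-m,\,\lceil P/2\rceil\},\qquad n=\lceil t/P\rceil,\qquad p=\tfrac{16}3\sigma_F^2\le\tfrac13.$$
Then $2\le M\le P-1$ and $\beta t\le n\le3\beta t$. Also $M^3\ge\min\{m+1,1/\beta\}$, so $\log M\ge\ell/5$. If $np<\log M$, the slow term is $\lesssim\alpha^2(\log K)/(\beta t)$ and is already covered. Otherwise set $\theta=\sqrt{(\log M)/(np)}\le1$.

There are $M$ candidates, with updates $x_1,\dots,x_M$. Each round has one of three types.

- With probability $1-p$, all updates are 0.
- With probability $p(1-\theta)$, the $x_j$ share one uniform value in $\{\pm1/4\}$.
- With probability $p\theta$, the $x_j$ are independent and uniform in $\{\pm1/4\}$.

In the last two types, $y\in\{\pm1/2\}$ has the sign of $x_J$ with probability $3/4$. Thus
$$\mathbb E[y\mid x,J]=x_J,\qquad\mathbb E(y-x_J)^2=\frac{3p}{16}=\sigma_F^2,\qquad\mathbb E(x_i-x_j)^2=\frac{p\theta}8\le\sigma_F^2\quad(i\ne j).$$

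Round 1 has no dropout. The schedule then has period $P$. Each period contains one *probe* for each $j\le M$, in which all candidates except $j$ drop out. Its remaining rounds are *tests*, in which $\mathcal G$ drops out. Choose the phase so that round $t+1$ is a test. At most $m$ clients drop out in any round, and Assumption 2 holds by the last display. Every pair meets in each period, so $N_s^{i,j}\ge1+\lfloor(s-1)/P\rfloor\ge\beta s$.

Condition on round 1 not being of the third type. This event is independent of $J$ and has probability at least $2/3$. Round 1 and the tests then carry no information about $J$. In a nonzero probe of $j$, the sign of $x_j$ is uniform. It agrees with that of $y$ with probability $3/4$ if $j=J$, and with probability $3/4-\theta/4$ otherwise.

Let $\mathbb P_0$ use the latter probability in every probe. It differs from $\mathbb P_j$ in at most $n$ independent rounds, each with $\chi^2$-divergence at most $p(\theta/4)^2/(3/16)=p\theta^2/3$. Therefore
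$$1+\chi^2(\mathbb P_j\|\mathbb P_0)\le e^{np\theta^2/3}=M^{1/3}.$$
Since $\mathbb E(h-y)^2=\sigma_F^2+\mathbb E(h-x_J)^2$, Lemma 2 gives
$$\mathbb E\|e_{t+1}\|^2-\alpha^2\sigma_F^2\ge\frac23\cdot\frac{\alpha^2p\theta}{80}\ge\frac{\alpha^2\sigma_F}{60}\sqrt{\frac{\log M}n}.\tag{8}$$
The larger of the two lower bounds is at least half their sum, which completes the proof. ∎

### A.5 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Assumption 3 forces full participation in round 1. Summing Theorem 2 over the other rounds gives
$$\Psi-\Psi^*\le\kappa\alpha^2\left(14\sigma_F\sqrt{\frac\ell{\beta T}}+\frac{168(1+\log T)\log K}{\beta T}\right).$$
The first term dominates when $T\ge C_0\log^3K$.

For the lower bound, we may take $K$ and $T$ large by the choice of $C_0$ and $c_0$. Use the slow instance with $n=\lceil T/P\rceil$, where now $M=\lceil P/2\rceil$. Turn some of the zero clients into two groups of size $m-M+1$, keeping at least one zero client as their friend. Each group sends its own fresh uniform value $\pm\sigma_F$. The first group drops out in probe 1, and the second in all other probes. Every pair still meets in each period.

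In a probe, the absent group's sign is independent of everything else, so the expected squared error is at least $\alpha^2\sigma_F^2(1-2M/m)$. There are at least $T/4$ tests, and (8) holds in each of them on average over $J$. Hence, for some $J$,
$$\frac{\Psi-\Psi^*}{\kappa\alpha^2}\ge\frac{\sigma_F}{240}\sqrt{\frac{\log M}n}-\sigma_F^2\Big(\frac{2M}{\alpha K}+\frac1T\Big).$$
For large $C_0$ and small $c_0$, the subtracted term is at most half the first. ∎

**Proposition 1.** Assume $\sigma_F>0$. Let $\mathcal G$ drop out only in round $t+1$, and put $y=0$. The other $M=K-m$ clients send independent Bernoulli variables. Client $J$ has mean $\sigma_F^2$ and the rest have mean $\sigma_F^2+\delta\le1/2$, where $\delta=\sigma_F\sqrt{(\log M)/(6t)}$.

Let $\mathbb P_0$ give every candidate the larger mean. Then $1+\chi^2(\mathbb P_j\|\mathbb P_0)\le(1+2\delta^2/\sigma_F^2)^t\le M^{1/3}$. By Lemma 2, a selector misses $J$ with probability at least $1/5$, so its excess error is at least $\alpha^2\delta/5$. ∎

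### A.6 Proof of Theorem 4

**Upper bounds.** Estimate each $d_{i,j}$ from its first $\lceil\beta t\rceil$ common rounds, and choose the map $\phi$ minimizing the error predicted by (1). The coefficient vector in (1) has $\ell_1$-norm at most $2\alpha$. The excess error is thus at most $4\alpha^2\mathbb E\max_{i,j}|\hat d_{i,j}-d_{i,j}|$, which is $O(t^{-1/2})$ by Lemma 1.

Above the threshold, apply Theorem 3 with $q=m$ and $\mathcal G=\mathcal D_{t+1}$. Take $\mathcal C$ to be the images of $g$ under the at most $K^m$ maps $\phi$. This gives $O(1/t)$.

**Lower bounds.** Theorem 1 gives $\mathcal E_t^{\mathrm{opt}}\ge\mathcal E_t=\Omega(1/t)$. Now let $r=2m+1$ and $\beta\le1-2/r$. Take disjoint groups $\mathcal G,\mathcal A_1,\mathcal A_2$ of size $m$.

The first $r$ rounds have no dropout. Afterwards the dropout set cycles through $\mathcal G$ and the $2m$ singletons of $\mathcal A_1\cup\mathcal A_2$, with $\mathcal G$ absent in round $t+1$. Each pair misses at most two rounds per cycle. So for $s\ge r$ we have $N_s^{i,j}\ge s-2\lceil(s-r)/r\rceil\ge\beta s$.

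Let $z_1,z_2$ be the average updates of $\mathcal A_1,\mathcal A_2$, and let $\theta=1/(3\sqrt t)$. Each round is in one of the following states.

- State $\star$ has probability $\theta$. Clients in $\mathcal A_1$ send $1/(8m)$, and clients in $\mathcal A_2$ send $-1/(8m)$.
- For each $j\in\mathcal A_1\cup\mathcal A_2$, state $j$ has probability $(1-\theta)/(2m)$. It differs from $\star$ only in the update of $j$, which is shifted by $-1/4$ if $j\in\mathcal A_1$ and by $+1/4$ if $j\in\mathcal A_2$.

Thus $z_1=z_2$ except in state $\star$, and $\mathbb E(z_1-z_2)^2=\theta/(16m^2)$. For $J\in\{1,2\}$, let $y\in\{\pm1/2\}$ have conditional mean $z_J$. A bijection from $\mathcal G$ to $\mathcal A_J$ shows that $\mathrm{OPT}\le\alpha^2\mathbb E(y-z_J)^2$.

Condition on $\star$ not occurring in the first $r$ rounds, which has probability at least $1/2$ for large $t$. These rounds, and those without $\mathcal G$, then reveal nothing about $J$.

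When $j$ drops out, the visible candidates cannot distinguish state $\star$ from state $j$. The two hypotheses differ only on the two outcomes consisting of this merged state and a value of $y$. Each has probability at least $\frac1{4m}\cdot\frac38$, and its probability changes by $\theta/(4m)$ between the hypotheses. The $\chi^2$-divergence per round is therefore at most $4\theta^2/(3m)$.

With $\mathbb P_0=\mathbb P_1$, the whole history has $1+\chi^2\le e^{4/27}<2^{1/3}$. Lemma 2 gives
$$\mathbb E\|e_{t+1}\|^2-\alpha^2\mathbb E(y-z_J)^2\ge\frac{\alpha^2\theta}{320m^2}=\Omega(t^{-1/2}).\tag{9}$$
Finally, multiply all updates by $\sigma_F$, so that Assumption 2 holds. ∎

## Appendix B: Realizing the Instances with Smooth Losses

Let $x_s^k$, $s\le T$, be the scalar updates of any instance above, drawn before training. Take a smooth bump $\chi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$, with $\chi(0)=1$ and $|\chi'|\le3$. Fix a large $c$ and put $\nu=\gamma c$. For $w=(\tau,v_1,\dots,v_T)$, define
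$$F^k(w)=-c\tau-\frac\nu3\sum_{s=1}^Tx_s^k\,\chi(\tau/\nu-s)\sin(3v_s/\nu).$$
Flatten the linear term slowly beyond $\tau=(T+1)\nu$, so that the losses are bounded below. The bumps have disjoint supports. Hence the losses are $L$-smooth with $\gamma L=O(1/c)$, and
$$\|\nabla F^i(w)-\nabla F^j(w)\|\le\max_s|x_s^i-x_s^j|\quad\text{for all }w.\tag{10}$$

Start from $(\nu,0,\dots,0)$ and use one exact local gradient step per round. Suppose that substitutes are affine combinations of current or stored updates, with arbitrary data-dependent coefficients. By induction, round $s$ starts with $\tau=s\nu$ and $v_s=\dots=v_T=0$. The update of client $k$ then has entry $c$ in coordinate $\tau$, entry $x_s^k$ in coordinate $v_s$, and zeros elsewhere.

The pairwise distances equal those of the scalar instance, and coordinate $v_s$ of $e_s$ is the error of a scalar rule. All lower bounds therefore apply to these training runs. The cosine score is $1-X_s^{i,j}/(4c^2)+O(c^{-4})$. It has a constant mean and, for large $c$, a positive gap between friends and non-friends.

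For $m=1$ and $\beta\le1/3$, take the unscaled instance of A.6. Give the client in $\mathcal G$ the same loss as candidate $J$. At models with $\tau=s\nu$ and $v_s=0$, let its update contain the private noise $y-z_J$ in coordinate $v_s$. This noise has mean zero and variance $15/64$, and there is no other gradient noise. By (10), the two candidates' gradients differ by at most $1/4$ everywhere. With $\sigma_F^2=15/64$, friend presence thus holds uniformly over $w$ for every draw of the losses, and (9) gives an excess of $\Omega(t^{-1/2})$ over $\alpha^2\sigma_F^2$.
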